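\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tin}{\tau_{\mathrm{in}}}
\newcommand{\tdet}{\tau_{\mathrm{det}}}
\newcommand{\blk}[5]{\fill[#1] ({#2-0.5},{#4-0.5}) rectangle ({#3+0.5},{#5+0.5});}
\newcommand{\grd}[4]{\draw[black!35,very thin,step=1,shift={(-0.5,-0.5)}] (#1,#3) grid ({#2+1},{#4+1});}

\title{The Complexity of Droplet Stability \\ in Metastable Kawasaki Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Ising lattice gas with Kawasaki dynamics in a square box of side $L$ with open boundary, binding energy $U$ and activation energy $\Delta\in(\frac32U,2U)$. A recent Markov decision model for this dynamics is built on the clusters for which a new particle enters the box before one detaches. We ask which clusters these are. In the low--temperature limit the question is PSPACE--hard, even for droplets, that is, clusters without holes. For fixed rational, non--degenerate parameters and a fixed threshold $v\geq U$, we prove that deciding whether the stability level of a droplet exceeds $v$ is PSPACE--complete if $v<\Delta$, and takes polynomial time if $v\geq\Delta$. For arbitrary configurations the transition occurs at $v=2U$. We also construct droplets of stability level $U$ for which every optimal path to a lower energy has at least $e^{cL^2}$ moves. Up to the value of $c$, this is the largest possible length.
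\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

The analysis of a metastable lattice system at low temperature usually starts by sorting its configurations according to their \emph{stability level}, the energy barrier that separates a configuration from those of lower energy \cite{BH,MNOS}. Configurations with a small stability level are short--lived and can be discarded. One then looks for a geometric description of the remaining ones. For the two--dimensional lattice gas with Kawasaki dynamics, this leads to the squares and quasi--squares through which nucleation proceeds \cite{HOS,BHN}.

The same reduction has recently been used for control. De Jongh, Boucherie and van Lieshout \cite{JBL} formulated a Markov decision process (MDP) on the local minima of the Ising model with spin--flip dynamics; see also \cite{JSC}. Baldassarri and de Jongh \cite{BJ} carried this approach over to Kawasaki dynamics, where a local minimum may still fall apart before the reservoir supplies a particle. They therefore keep only the clusters for which the arrival of a particle is more likely than a detachment. They formalize this criterion by asking for a stability level above $2U$, with an exception for clusters of width two, and then solve an MDP on rectangles.

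Rectangles with both sides at least two satisfy the criterion, but so do many other shapes, such as a $4\times4$ square with a $2\times 2$ corner removed. A reduced model that follows the true dynamics would have to account for these as well. We thus ask:
\begin{center}
\emph{Which clusters keep all their particles until the next one arrives?}
\end{center}
An arrival costs $\Delta$, and detaching a corner costs $2U>\Delta$. Before either happens, the cluster has time to make all rearrangements of cost $U$. These include the sliding of rows along its border, a mechanism identified in \cite{HOS} and used in \cite{BHN} to describe the critical droplets. We show that on a general cluster this mechanism can carry out any computation that fits in polynomial space.

The closest earlier result that we know is due to Middleton \cite{Mid}. He proved that computing the barrier between two positions of a self--avoiding interface in a planar random--bond Ising model is NP--hard. There the instance is encoded in the coupling constants. Moore \cite{Moo} proved that predicting the zero--temperature spin--flip dynamics of the Ising model is P--complete in dimension three and higher. Our setting is planar and homogeneous: the parameters and the barrier are fixed, and the instance is encoded only in the shape of one cluster. We reduce from a motion planning problem of Demaine, Hendrickson and Lynch \cite{DHL}, whose hardness rests on the constraint logic of Hearn and Demaine \cite{HD}.

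\subsection{Main contributions}

We fix rational parameters with $\frac32U<\Delta<2U$ and $U/(2U-\Delta)\notin\mathbb N$, and treat the box and the configuration as the input. A cluster without holes is called a droplet.

First, for every rational threshold $v\geq U$ we determine the complexity of deciding whether the stability level exceeds $v$ (Theorem \ref{thm:main}). For droplets, the problem is PSPACE--complete below $\Delta$ and polynomial from $\Delta$ on. For arbitrary configurations, it is PSPACE--complete below $2U$ and polynomial from $2U$ on. The threshold used in \cite{BJ} is therefore the smallest one in this range that is tractable for all clusters, unless $\mathrm P=\mathrm{PSPACE}$. The polynomial cases follow from essentially known geometry, and the new part is the hardness.

Second, we show that the criterion of \cite{BJ} itself, read in the limit of zero temperature, is PSPACE--hard to decide for droplets (Theorem \ref{thm:dyn}). Unless $\mathrm{NP}=\mathrm{PSPACE}$, it admits no characterization by efficiently checkable certificates, and neither does its negation.

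Third, without any complexity assumption, we exhibit droplets in a box of side $L$ that lose a particle on the time scale $e^{U\beta}$, where $\beta$ is the inverse temperature, with a prefactor of at least $e^{cL^2}$ (Theorem \ref{thm:slow}). All three results concern worst--case shapes.

\subsection{Outline}
Section \ref{sec:model} introduces the motion planning problem, the lattice gas and an auxiliary dynamics of a single defect, and ends with the main results. These are proved in Section \ref{sec:proof}. Section \ref{sec:concl} lists some open questions.

\section{Model and results}\label{sec:model}

\subsection{The motion planning problem}

A \emph{network} is a finite directed multigraph $G$, possibly with loops, drawn in the plane without crossings, together with a set of \emph{conflicts}. A conflict is a pair of distinct edges, drawn as an arc that joins interior points of the two edges. The arcs are pairwise disjoint and meet $G$ only at their ends. A \emph{state} assigns a value $x_e\in\{0,1\}$ to each edge, so that $x_ex_f=0$ for every conflict $\{e,f\}$. A robot moves between the vertices according to two rules.
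\begin{itemize}
\item It may cross $e$ forwards if $x_e=0$ and $x_f=0$ for every $f$ in conflict with $e$. This sets $x_e=1$.
\item It may cross $e$ backwards if $x_e=1$. This sets $x_e=0$.
\end{itemize}
Note that every move can be undone.

\begin{thm}[{\cite[Theorem 10]{DHL}}]\label{thm:DHL}
Given a network, a state and two vertices $s,t$, it is PSPACE--complete to decide whether a robot starting at $s$ can reach $t$.
\end{thm}

In the terminology of \cite{DHL}, this is one--player planar motion planning with the parallel locking 2--toggle. The two tunnels of such a gadget are two edges in conflict, and our vertices are the components of the connection graph. We may assume that $G$ together with the arcs is connected.

\subsection{Definition of Kawasaki dynamics and of stability levels}

We use the model of \cite{BJ}. Intervals $[a,b]$ are intervals of integers, and distances are $\ell^1$--distances. Let $\Lambda=[0,L]^2$, $\Lambda_0=[1,L-1]^2$ and $\partial^-\Lambda=\Lambda\setminus\Lambda_0$. We identify a configuration with its set $\eta\subset\Lambda$ of occupied sites. If $B(\eta)$ is the number of nearest--neighbour pairs in $\eta\cap\Lambda_0$, the energy is
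\begin{equation}
H(\eta)=-UB(\eta)+\Delta|\eta|=US(\eta)-\eps|\eta|,
\end{equation}
where $S(\eta)=2|\eta|-B(\eta)$ and $\eps=2U-\Delta$. Throughout, $U$ and $\Delta$ are fixed rationals with
\begin{equation}\label{eq:param}
\tfrac32U<\Delta<2U,\qquad U/\eps\notin\mathbb N .
\end{equation}

A \emph{move} is either an \emph{exchange}, in which a particle jumps to a vacant neighbouring site of $\Lambda$, or the creation or annihilation of a particle in $\partial^-\Lambda$. Kawasaki dynamics is the discrete--time Markov chain that makes the move $\eta\to\eta'$ with probability
\[
P_\beta(\eta,\eta')=M^{-1}e^{-\beta[H(\eta')-H(\eta)]_+},
\]
and otherwise stays put. Here $M$ is the number of oriented bonds that meet $\Lambda$. The chain is reversible with respect to $\mu\propto e^{-\beta H}$.

The quantity $S(\eta)$ is always at least half the perimeter of $\eta$. Equality holds for subsets of $\Lambda_0$, and for the configurations obtained from them by one exchange.

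The \emph{height} of a path of moves starting at $\eta$ is the maximum of $H-H(\eta)$ along it. The \emph{stability level} $V_\eta$ is the least height of a path from $\eta$ to a configuration of lower energy, with $V_\eta=\infty$ if there is none. The \emph{communication height} $\Phi(\eta,\eta')$ is $H(\eta)$ plus the least height of a path from $\eta$ to $\eta'$.

A \emph{cluster} is a nonempty connected subset of $\Lambda_0$. A \emph{hole} of $\eta$ is a finite component of $\Z^2\setminus\eta$, and a \emph{droplet} is a cluster without holes. A \emph{quasi--square} is a rectangular cluster whose sides differ by at most one.

The next lemma is essentially known from \cite{HOS}; see also \cite{BHN}. We include a proof because we need the exact thresholds.

\begin{lem}\label{lem:square}
Let $\eta\neq\emptyset$. If $V_\eta>2U$, or if $\eta$ has no holes and $V_\eta>\Delta$, then $\eta$ is a quasi--square with shorter side $\ell\geq2$. Every such quasi--square other than $\Lambda_0$ satisfies
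\begin{equation}\label{eq:V}
V_\eta=\min\{2U+(\ell-2)\eps,\;2\Delta-U\}.
\end{equation}
\end{lem}

\begin{proof}
Assume that $V_\eta>\Delta$. Then $\eta\subset\Lambda_0$. Let $\bar\eta$ be the union of $\eta$ and its holes. No site outside $\bar\eta$ has two neighbours in $\bar\eta$, since bringing a new particle there would lower the energy along a path of height $\Delta$. Hence $\bar\eta$ is a union of rectangles at mutual distance at least $3$, whose boundary sites are occupied.

Suppose that one of these rectangles contains a vacant site, and let $y$ be the rightmost of its highest vacant sites. Then $S(\eta\cup\{y\})\leq S(\eta)$. Move the vacancy at $y$ up to the top row, and along this row to a corner. On the way $S\leq S(\eta)+2$, and at the end $S\leq S(\eta)$. Refilling the corner from the reservoir lowers the energy, so $V_\eta\leq2U$.

Under either hypothesis, $\eta$ is therefore a union of full rectangles. Their sides are at least $2$, since a particle with at most one neighbour can be removed at height at most $U$.

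We now \emph{slide} runs of particles by one site, moving the front particle first. In each slide below, every intermediate configuration arises from the initial one by adding a particle with two neighbours and deleting one with at most three. So the slide has height at most $U$. Let $R=[1,a]\times[1,b]$ be one of the rectangles, in shifted coordinates, and suppose that column $a+1$ meets $\Lambda_0$. Attach a new particle at $(a+1,2)$, which gives energy $H(\eta)+\Delta-U$.
\begin{itemize}
\item If $b\geq a+2$, repeat $a$ times: slide the particles of row $1$ to the right, then those of column $a+1$ upwards. The last slide gains $U$ and the others preserve the energy. We end at energy $H(\eta)-\eps$.
\item For any $a,b\geq 2$, repeat $b-1$ times: slide row $1$ to the right, column $1$ downwards and, except in the last round, column $a+1$ upwards. Then remove the one particle left in column $1$. This translates $R$ by one site.
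\end{itemize}
Both paths have height $\Delta$. If $b\geq a+2$, one of the two columns next to $R$ meets $\Lambda_0$, so the first path shows that every rectangle is a quasi--square. If there are several, use the second path to move one towards another until it is at distance $2$ from some rectangle. The vacant sites stay connected, since only the moving rectangle can touch another one, and only at a corner. Some vacant site now has two occupied neighbours, and filling it gives $V_\eta\leq\Delta$. This proves the first claim.

Let $\eta$ be a quasi--square with $q$ particles and shorter side $\ell\geq 2$. The isoperimetric inequality $S(\xi)\geq2\sqrt{|\xi|}$ gives $S(\xi)\geq S(\eta)$ if $|\xi|>q-\ell$, and $S(\xi)\geq S(\eta)+1$ if $|\xi|>q$. Thus $H(\xi)\geq H(\eta)$ whenever $q-\ell<|\xi|\leq q+1$. A path to a lower energy must then contain a creation that starts from $q+1$ particles, or an annihilation that ends with $q-\ell+1$ particles. Its height is at least $U-\eps+\Delta=2\Delta-U$ in the first case, and at least $(\ell-1)\eps+\Delta=2U+(\ell-2)\eps$ in the second. The minimum is attained by removing a shorter side if $\ell\eps<U$, and by adding a row if $\ell\eps>U$.
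\end{proof}

In particular, a rectangle whose sides differ by two or more has $V_\eta\leq\Delta$. So \cite[Lemma 2.1]{BJ} should be read with quasi--squares in place of rectangles. We do not use that lemma.

\subsection{The auxiliary dynamics of a single defect}\label{sec:aux}

Let $A\subset\Lambda_0$. The \emph{type} of a site is occupied or vacant, according to $A$. The \emph{exposure} $\alpha(z)$ of $z\in\Z^2$ is the number of its neighbours of the opposite type. We call $z$ \emph{exposed} if $\alpha(z)\geq1$, and a \emph{corner} if $\alpha(z)=2$. A \emph{track} is a connected component of the set of exposed sites of one type.

Write $A^z=A\,\triangle\,\{z\}$, and call $z$ the \emph{defect} of this configuration. It is an extra particle or an extra vacancy, and
\begin{equation}\label{eq:flip}
S(A^z)=S(A)+2-\alpha(z)\qquad(z\in\Lambda_0).
\end{equation}
Similarly, the exchange of two neighbouring sites $w,u$ of opposite types changes $S$ by $5-\alpha(w)-\alpha(u)$. We call $A$ \emph{rigid} if $\alpha\leq2$ everywhere and no two corners of opposite types are adjacent. Every exchange in a rigid set costs at least $2U$.

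\begin{lem}\label{lem:defect}
Let $A$ be rigid and let $z\in\Lambda_0$ be exposed. An exchange applied to $A^z$ results in $S\leq S(A)+1$ if and only if it is of one of the following kinds, where types and corners refer to $A$.
\begin{itemize}
\item[(i)] It is a \emph{step} $A^z\to A^w$, where $w$ is a neighbour of $z$ on the same track.
\item[(ii)] The site $z$ is a corner, and the exchange involves a neighbour $w$ of $z$ of the same type and a neighbour $u$ of $w$ of the opposite type, where $w$ or $u$ is a corner.
\end{itemize}
An exchange of kind (ii) raises $S$ from $S(A)$ to $S(A)+1$.
\end{lem}

\begin{proof}
An exchange that involves $z$ leads to $A^w$ for a neighbour $w$ of the same type. By \eqref{eq:flip}, it qualifies exactly when $w$ is exposed.

Any other exchange involves neighbours $w,u\neq z$ of opposite types. At most one of them is adjacent to $z$, because $\Z^2$ is bipartite. Flipping $z$ raises by one the exposure of its neighbours of the same type, and lowers by one that of the others. The resulting value of $S-S(A)$ is therefore
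\[
\big(2-\alpha(z)\big)+\big(5-\alpha(w)-\alpha(u)\big)-\delta,
\]
where $\delta\leq1$, with equality exactly when one of the two sites is a neighbour of $z$ of the same type. The first bracket is at least $0$, and the second is at least $2$. So the total is at most $1$ if and only if all three bounds are attained, which is case (ii).
\end{proof}

We now describe a family of rigid sets in which the exchanges of kind (ii) store information. A \emph{slab} is a rectangle $\Sigma=[l,r]\times[1,2]$ with $-7\leq l$, $r\leq7$ and $r-l\in\{10,11\}$. Thus $l\leq-3$ and $r\geq3$. The slab is \emph{at position} $c\in[-2,2]$ if $[l,r]=[c-5,c+5]$, and it is \emph{stretched} if $r-l=11$. We use the following \emph{pieces}, each given by its set of vacant sites (see Figure \ref{fig:pieces}).
\begin{itemize}
\item The \emph{bend} is $([1,\infty)\times[1,2])\cup([1,2]\times[1,\infty))$.
\item The \emph{junction} is the union of the bend and its image under $(x,y)\mapsto(1-x,2-y)$.
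\item The \emph{room} is $([1,\infty)\times[1,2])\cup[1,5]^2$.
\item The \emph{membrane} is
\[
\big((\Z\times[1,2])\cup([-1,10]\times[3,5])\cup([-10,1]\times[-2,0])\big)\setminus\Sigma .
\]
\item The \emph{relay} is
\[
\big((\Z\times[1,2])\cup([-10,10]\times[3,4])\cup([-4,4]\times[5,7])\cup D\cup D'\big)\setminus\Sigma,
\]
where $D$ is the room translated by $(9,4)$, and $D'$ is the image of $D$ under $x\mapsto-x$.
\item The \emph{exit}, in which $l=-5$ and $r\in\{5,6\}$, is
\[
\big(([-10,\infty)\times[1,2])\cup([-10,10]\times[3,5])\cup([-10,1]\times[-2,0])\big)\setminus\Sigma .
\]
\end{itemize}
The half--infinite strips of width $2$ are the \emph{arms} of a piece. The two arms of the relay in rows $1,2$ form its \emph{lower lane}, and the two in rows $5,6$ its \emph{upper lane}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.21]
\blk{black!20}{-5}{6}{-4}{6}
\blk{white}{1}{6}{1}{2}\blk{white}{1}{2}{1}{6}
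\blk{white}{-5}{0}{0}{1}\blk{white}{-1}{0}{-4}{1}
\grd{-5}{6}{-4}{6}
\node at (0.5,-6.5) {\small junction};
\end{tikzpicture}\hspace{4mm}
\begin{tikzpicture}[scale=0.21]
\blk{black!20}{-13}{13}{-4}{7}
\blk{white}{-13}{13}{1}{2}\blk{white}{-1}{10}{3}{5}\blk{white}{-10}{1}{-2}{0}
\blk{black!60}{-5}{5}{1}{2}
\grd{-13}{13}{-4}{7}
\node at (0,-6.5) {\small membrane};
\end{tikzpicture}\hspace{4mm}
\begin{tikzpicture}[scale=0.21]
\blk{black!20}{-12}{13}{-4}{7}
\blk{white}{-10}{13}{1}{2}\blk{white}{-10}{10}{3}{5}\blk{white}{-10}{1}{-2}{0}
\blk{black!60}{-5}{5}{1}{2}
\grd{-12}{13}{-4}{7}
\node at (0,-6.5) {\small exit};
\end{tikzpicture}

\medskip
\begin{tikzpicture}[scale=0.3]
\blk{black!20}{-18}{18}{-1}{11}
\blk{white}{-18}{18}{1}{2}\blk{white}{-10}{10}{3}{4}\blk{white}{-4}{4}{5}{7}
\blk{white}{10}{18}{5}{6}\blk{white}{10}{14}{5}{9}
\blk{white}{-18}{-10}{5}{6}\blk{white}{-14}{-10}{5}{9}
\blk{black!60}{-5}{5}{1}{2}
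\grd{-18}{18}{-1}{11}
\draw[blue,very thick] (-18,5)--(-10,5)--(-10,4)--(-5,4)--(-5,3)--(5,3)--(5,4)--(10,4)--(10,5)--(18,5);
\draw[red,very thick] (-18,1)--(-6,1) (6,1)--(18,1);
\node at (0,-3) {\small relay};
\end{tikzpicture}
\caption{\small Four of the pieces, with the slab (dark) at position $0$. Vacant sites are white. A particle that passes along the lower lane of the relay (red) shifts the slab by one site, and this cuts the track of the upper lane (blue).}
\label{fig:pieces}
\end{figure}

A \emph{maze} is a set $A=Q\setminus W$, where $Q\subset\Lambda_0$ is a square and $W$ consists of translated and rotated pieces, whose arms are truncated and joined in pairs to form straight \emph{corridors}. One arm may instead run to a side of $Q$, where it ends in a \emph{mouth}. We require that the pieces do not otherwise meet, that all walls are at least two sites thick, and that corners of different pieces are at distance at least $3$. For the last condition, $Q$ and the mouth count as pieces.

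A pair $(A,z)$ is \emph{regular} if $A$ is a maze and one of the following holds:
\begin{itemize}
\item no slab is stretched, and $z$ lies on a vacant track that meets a corridor;
\item exactly one slab is stretched, and $z$ is an exposed site of this slab.
\end{itemize}

\begin{lem}\label{lem:pieces}
Every maze is rigid. Starting from a regular pair, the exchanges of Lemma~\ref{lem:defect} allow the following motions of the defect, and no other passage between arms.
\begin{itemize}
\item[(a)] A particle moves along corridors and between all arms of a bend or junction. It can reach the corners of a room. It cannot pass through the mouth.
\item[(b)] A particle can pass along the upper lane of a relay if and only if the slab is at position $0$. The slab does not move.
\item[(c)] A particle can pass through a membrane, or along the lower lane of a relay, in either direction. This shifts the slab by one site towards the side from which the particle came. If the particle turns back, the slab is restored. Here we assume that the shifted position lies in $[-2,2]$.
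\item[(d)] After a particle has entered the exit, an exchange of kind (ii) can leave a particle without neighbours. We call this a \emph{release}.
\end{itemize}
Under the assumption in (c), every such exchange other than a release leads to a regular pair with the same value of $S(A)$.
\end{lem}

\begin{proof}
No site has exposure above $2$. Apart from the occupied corners of $Q$ and of the mouth, the corners are the following.
\begin{center}\small
\begin{tabular}{lll}
\toprule
piece & vacant corners & occupied corners\\
\midrule
bend & $(1,1)$ & $(3,3)$\\
junction & none & $(0,2),(1,0),(3,3),(-2,-1)$\\
room & $(1,1),(1,5),(5,5)$ & $(6,3)$\\
membrane & $(r+1,1),(-1,3),(-1,5),(10,5)$ & $(r,2),(11,3)$\\
relay & $(r+1,1),(4,7),(10,9),(14,9)$ & $(r,2),(5,5),(9,5),$\\
 & & $(11,3),(11,4),(15,7)$\\
exit & $(r+1,1),(\pm10,5),(-10,-2),(1,-2),(1,0)$ & $(r,2),(11,3),(-5,1),(-5,2)$\\
\bottomrule
\end{tabular}
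\end{center}
For the membrane and the relay, the table lists one half of the corners. The other half is obtained by replacing $r$ by $-l$ and applying $(x,y)\mapsto(-x,3-y)$ and $(x,y)\mapsto(-x,y)$, respectively.

Call $(r,2)$ the \emph{tip} and $(r+1,1)$ the \emph{foot} of the right end of a slab, and use the same names at the left end in a membrane or relay. The table shows two facts. First, corners of opposite types are at distance at least $3$, except for a tip and its foot, which are at distance $2$. In particular, a maze is rigid. Second, the only adjacent corners are $(\pm11,3),(\pm11,4)$ in a relay and $(-5,1),(-5,2)$ in the exit.

We next list the tracks. In a corridor, bend or junction, the exposed vacant sites are connected, and in a room the track of the arm follows the walls through the three corners. The two sites just outside the mouth are not exposed.

In a membrane, relay or exit, the track of the right arm in rows $1,2$ consists of
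\[
[r+1,\infty)\times\{1\},\qquad [11,\infty)\times\{2\}\qquad\text{and}\qquad (r+1,2).
\]
It extends no further, because $(r+1,3)$ and the sites of $[r+2,10]\times\{2\}$ are not exposed. The left arm, if present, is symmetric.

In a relay, the track of the upper right arm follows the walls of $D$ and continues from $(10,5)$ to $(10,4)$, $(10,3)$ and $[5,9]\times\{4\}$. The sites $(10,2)$, $(4,4)$ and those of $[r+1,9]\times\{3\}$ are not exposed. Hence the only possible continuation is to the row $[l,r]\times\{3\}$ on top of the slab, and it exists if and only if $r\geq5$. Likewise, this row is joined to the upper left arm if and only if $l\leq-5$. For a slab at position $c$, both hold exactly when $c=0$.

The exposed sites of a slab form a single track, because $(r,0)$ and its counterpart at the left end of a membrane or relay are not exposed. In a membrane, this track passes from the top row to the bottom row in the columns $-1,0,1$.

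By the two facts above, an exchange of kind (ii) from a regular pair can occur only in three situations. We describe the first two, which we call \emph{conversions}, at the right end of a slab.
\begin{itemize}
\item The defect is a particle at the foot. The only such exchange is $(r,2)\to(r+1,2)$. The result is the stretched slab $[l,r+1]\times[1,2]$ with a vacancy at $(r,2)$.
\item The slab is stretched and the defect is a vacancy at the tip. The only such exchange is $(r,1)\to(r+1,1)$. The result is the slab $[l,r-1]\times[1,2]$ with a particle at $(r+1,1)$, on the track of the arm.
\item In the exit, the defect is a vacancy at one of the sites $(-5,1),(-5,2)$. The particle at the other one jumps off the slab and has no neighbours. This is a release.
\end{itemize}
Moving an end of a slab by one column does not change the perimeter of the maze. A defect that enters a slab adds a column at that end, and removes one at the end through which it leaves. Together with the list of tracks, this gives (a)--(d).
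\end{proof}

\subsection{Main results}

We assume \eqref{eq:param}. In all decision problems the input consists of $L$ and the configurations, written as arrays of zeros and ones.

\begin{thm}\label{thm:main}
Fix a rational number $v\geq U$.
\begin{itemize}
\item[(i)] For droplets $\eta$, deciding whether $V_\eta>v$ is PSPACE--complete if $v<\Delta$, and can be done in polynomial time if $v\geq\Delta$.
\item[(ii)] For arbitrary configurations, the same problem is PSPACE--complete if $v<2U$, and can be solved in polynomial time if $v\geq2U$. Hardness holds already for clusters with one hole.
\item[(iii)] If $v<\Delta$, it is PSPACE--complete to decide whether two droplets $\eta,\eta^*$ satisfy $\Phi(\eta,\eta^*)\leq H(\eta)+v$.
\end{itemize}
\end{thm}

Let $\tin$ be the time of the first creation of a particle. Let $\tdet$ be the first time at which an exchange leaves a particle without occupied neighbours.

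\begin{thm}\label{thm:dyn}
It is PSPACE--hard to distinguish the droplets $\eta$ with
\[
\lim_{\beta\to\infty}\mathbb P_\eta(\tin<\tdet)=1
\]
from those for which this limit is $0$, even among strict local minima of $H$. The same holds when $\tdet$ is replaced by the hitting time of a second droplet $\eta^*$, given as part of the input.
\end{thm}

\begin{thm}\label{thm:slow}
There is an absolute constant $c>0$ such that, for every large $L$, some droplet $\eta$ has the following properties.
\begin{itemize}
\item[(i)] $V_\eta=U$, and every path of height less than $\Delta$ from $\eta$ to a configuration of lower energy has at least $e^{cL^2}$ moves.
\item[(ii)] $\lim_{\beta\to\infty}\mathbb P_\eta(\tdet<\tin)=1$ and $\liminf_{\beta\to\infty}e^{-U\beta}\,\mathbb E_\eta[\tdet]\geq e^{cL^2}$.
\end{itemize}
\end{thm}

The second statement of Theorem \ref{thm:dyn} has a direct meaning for control. For a general target, it is PSPACE--hard to tell whether any action is needed to reach it before the next particle arrives. The bound in Theorem \ref{thm:slow}(i) is optimal up to $c$, since a shortest path of a given height visits each of the $2^{(L+1)^2}$ configurations at most once.

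\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:red}

All three problems are in PSPACE. Indeed, one can guess a path move by move while storing only the current configuration, and then apply Savitch's theorem $\mathrm{NPSPACE}=\mathrm{PSPACE}$ \cite{Sav}.

The polynomial cases follow from Lemma \ref{lem:square}, except for the configurations $\emptyset$ and $\Lambda_0$. Their stability levels depend only on $L$. For large $L$ they are constant, being the nucleation barrier and $\infty$, respectively \cite{HOS,BHN}. A finite table therefore settles these two cases.

It remains to prove hardness. Fix an instance of the problem in Theorem \ref{thm:DHL}.

\medskip\noindent
\textbf{Construction of the maze.}
Replace each vertex of $G$ by a \emph{vertex tree} of corridors and junctions, with one outgoing corridor for each incident end of an edge, in the same cyclic order. We use enough junctions to have spare arms. One spare arm at $t$ ends in an exit, one at $s$ is reserved for the mouth, and all others end in rooms. At least one room belongs to $s$.

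Replace each edge $e$ by a \emph{line} of corridors. Starting from the tail of $e$, the line runs along the upper lane of a relay $R_e$, makes a U--turn, and runs back along the lower lane of $R_e$. It then continues to the head of $e$. (A gadget is fed back into itself in a similar way in \cite[Lemmas 4 and 5]{DHL}.) For each conflict $\{e,f\}$, bring the two lines side by side along its arc and insert two relays. In the first, $e$ uses the lower lane and $f$ the upper lane. In the second, the roles are reversed.

The result is a connected plane multigraph of maximal degree $4$, whose nodes are pieces and whose edges are corridors. Choose a spanning tree that contains all vertex trees, and insert a membrane into every corridor outside it. All these corridors belong to lines.

A slab \emph{belongs to} $e$ if it lies in a membrane or lower lane on the line of $e$. Its \emph{counter} is plus or minus its position, with the sign chosen so that a passage in the direction of $e$ raises the counter by one. Initially, every slab that belongs to $e$ has counter $x_e$.

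A plane graph of maximal degree $4$ can be drawn in polynomial time on a grid of polynomial size, with the same embedding and with edges made of horizontal and vertical segments \cite{Tam}. We apply this after subdividing loops and multiple edges, with the reserved arm in the outer face. Magnify the drawing by a large constant. Place the pieces at the nodes, and join their arms to the incident edges in cyclic order, using bends. The two arms on each side of a relay are first bent away from each other. Finally, extend the reserved arm to the side of a square $Q$ that surrounds the drawing. This gives a maze $A_0=Q\setminus W$ of polynomial size.

View sites as unit squares. Each piece is a topological disc, except for the membrane, which consists of two discs with one arm each. By the choice of the membranes, these discs are glued along a tree. So $W$ is a disc that meets the boundary of $Q$ only at the mouth, and $A_0$ is a droplet. Let $z_0$ be a vacant corner of a room at $s$. Then
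\[
\eta=A_0\cup\{z_0\}
\]
is a droplet with $S(\eta)=S(A_0)$. By Lemma \ref{lem:defect}, every move from $\eta$ costs at least $U$.

\medskip\noindent
\textbf{The defect simulates the robot.}
Consider any sequence of steps and conversions from $(A_0,z_0)$. We claim that, whenever the defect is in a vertex tree, all slabs that belong to an edge $e$ have a common counter $x_e$, and these values form a state of the network. We also claim that the possible passages along lines are exactly the moves of the robot.

Suppose that the first claim holds when the defect enters the line of $e$. By Lemma \ref{lem:pieces}, the defect stays on this line until it is in a vertex tree again, so the slabs of other edges do not move. If it entered at the tail, the slabs that it has passed have counter $x_e+1$. If it entered at the head, they have counter $x_e-1$. The remaining slabs of $e$ have counter $x_e$. All these values lie in $[-1,2]$, so the assumption in Lemma \ref{lem:pieces}(c) is always met. If the defect leaves the line where it entered, nothing has changed.

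The defect can reach the other end if and only if it can pass every upper lane on the line. The upper lane that comes from a conflict $\{e,f\}$ can be passed exactly when $x_f=0$. The upper lane of $R_e$ lies between the tail and the slab of $R_e$. A defect that comes from the tail can pass it exactly when $x_e=0$. A defect that comes from the head has already moved that slab, and can pass exactly when $x_e-1=0$. In the latter case $x_f=0$ holds automatically for all $f$ in conflict with $e$. These are the two rules of the robot, and both claims follow by induction.

Let $\cR$ be the set of configurations reached from $(A_0,z_0)$ by steps and conversions. Lemmas~\ref{lem:defect} and \ref{lem:pieces} now give the following.
\begin{itemize}
\item[(R1)] Every configuration in $\cR$ is contained in $\Lambda_0$, has energy $H(\eta)$ or $H(\eta)+U$, and has no isolated particle.
\item[(R2)] A move that leaves $\cR$ is a creation, which ends at energy at least $H(\eta)+\Delta$, or a release, which ends at energy $H(\eta)+U$, or an exchange that ends at energy at least $H(\eta)+2U$.
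\item[(R3)] A release can be reached if and only if the robot can reach $t$.
\end{itemize}

\medskip\noindent
\textbf{Hardness in (i).}
If the robot cannot reach $t$, then $V_\eta\geq\Delta$ by (R1)--(R3). If it can, follow a path in $\cR$ to a release, and walk the released particle to the vacant corner $(-10,5)$ of the exit. The particle gains two bonds, so the final energy is $H(\eta)-U$. Hence $V_\eta=U$. For $U\leq v<\Delta$, we thus have $V_\eta>v$ exactly when $t$ cannot be reached. Since PSPACE is closed under complements, this proves hardness.

\medskip\noindent
\textbf{Hardness in (ii).}
Replace the mouth by a room and take $Q=\Lambda_0$. Then $\eta$ is a cluster with one hole, and (R1)--(R3) still hold. As before, $V_\eta=U$ if $t$ can be reached.

Suppose that it cannot. We show by induction that every configuration $\xi$ on a path of height less than $2U$ from $\eta$ satisfies $\xi\cap\Lambda_0\in\cR$. If this holds for $\xi$, then
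\[
H(\xi)\geq H(\xi\cap\Lambda_0)\geq H(\eta).
\]
Moreover, the outer layer of $\Lambda_0$ is full. So no particle can enter $\Lambda_0$, and taking one out costs at least $2U$, which is too much. An exchange inside $\Lambda_0$ keeps $\xi\cap\Lambda_0$ in $\cR$, by (R2) and (R3). The other moves do not change $\xi\cap\Lambda_0$. This completes the induction, and shows that $V_\eta\geq2U$.

\medskip\noindent
\textbf{Hardness in (iii).}
Keep the mouth, and replace the exit by a room. Add to the network a loop at $t$ without conflicts. Let $\eta$ and $\eta^*$ be the droplets obtained when this loop has value $0$ and $1$, respectively. If the robot can reach $t$, it can go round the loop and then undo all its other moves, so $\eta^*\in\cR$ and $\Phi(\eta,\eta^*)=H(\eta)+U$. Otherwise the slabs of the loop never move, so $\eta^*\notin\cR$. Since there are no releases, (R2) then gives $\Phi(\eta,\eta^*)\geq H(\eta)+\Delta$. \qed

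\subsection{Proof of Theorem \ref{thm:dyn}}\label{sec:dyn}

Let $\eta$ be the droplet used for Theorem \ref{thm:main}(i), which is a strict local minimum. Define the level of a move $\xi\to\xi'$ as $h=\max\{H(\xi),H(\xi')\}-H(\eta)$. The expected number of times that this move is made during one excursion from $\eta$ is
\[
\frac{\mu(\xi)P_\beta(\xi,\xi')}{\mu(\eta)}=M^{-1}e^{-\beta h}.
\]
Suppose that some self--avoiding path with $k$ moves and height $h_0$ leads from $\eta$ out of $\cR$. The probability that an excursion leaves $\cR$ is the effective conductance between $\eta$ and the complement of $\cR$, divided by $\mu(\eta)$. By Rayleigh monotonicity, it is at least $(kM)^{-1}e^{-\beta h_0}$. As the excursions are independent, for $h_1>h_0$ we obtain
\begin{equation}\label{eq:exit}
\mathbb P_\eta\big(\text{the first move out of $\cR$ has level at least }h_1\big)\leq Ce^{-\beta(h_1-h_0)},
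\end{equation}
where $C$ does not depend on $\beta$. By (R1), neither $\tin$ nor $\tdet$ occurs before this move.

If $t$ can be reached, apply \eqref{eq:exit} with $h_0=U$ and $h_1=\Delta$. By (R2), with probability tending to one the first move out of $\cR$ is a release, so $\tdet<\tin$. If $t$ cannot be reached, apply it with $h_0=\Delta$ and $h_1=2U$. With probability tending to one the first move out of $\cR$ is a creation, so $\tin<\tdet$.

For the second statement, take the droplets $\eta,\eta^*$ used for Theorem \ref{thm:main}(iii), and repeat the argument with $\cR\setminus\{\eta^*\}$ in place of $\cR$. \qed

\subsection{Proof of Theorem \ref{thm:slow}}

We encode the classical Chinese rings puzzle. Its states are the words $y\in\{0,1\}^n$. The bit $y_1$ may always be flipped. For $i\geq2$, the bit $y_i$ may be flipped exactly when $y_{i-1}=1$ and $y_1=\dots=y_{i-2}=0$. Let $T_n$ be the least number of flips from $0\cdots0$ to $0\cdots01$. Before the first flip of $y_n$, and in reverse after its last flip, one has to solve the puzzle for $n-1$ bits. Hence $T_n=2T_{n-1}+1$, and $T_n=2^n-1$.

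\medskip\noindent
\textbf{Crossings.}
We may let two edges in conflict cross each other once; compare \cite[Lemma 8]{DHL}. To remove such a crossing, put a vertex there. Give both halves of each edge the value of that edge, and declare any two halves that are consecutive around the new vertex to be in conflict. Whenever the robot arrives at this vertex along one of the two edges, the first half of that edge has value $1$. Both halves of the other edge then have value $0$ and are blocked. So the robot can only complete its passage or retreat, and the rules are unchanged.

\medskip\noindent
\textbf{The network.}
For $1\leq i\leq n+1$, let $\sigma_i=(-1)^i$, $p_i=(10i,0)$ and $q_i=(10i-10,-3\sigma_i)$. Put $s=q_1$ and $t=q_{n+1}$. Draw a straight edge from $q_1$ to $p_1$ and, for $1\leq i\leq n$, straight edges
\[
e_i:p_i\to p_{i+1},\qquad f_i:p_i\to q_{i+1}.
\]
They form a tree, and all have initial value $0$.

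For $1\leq i\leq n$, attach at $q_i$ a thin cycle $C_i$ that follows the polygonal line from $q_i$ through $(10i+5,-3\sigma_i)$ to $(10i+5,\sigma_i)$, and back. It consists of three edges. The first and third are directed along the cycle, have value $y_i$, cross $e_i$, and are in conflict with $e_i$. We subdivide $e_i$ between the two crossings. The second edge is a short one at the far end. It is directed against the cycle and has value $1-y_i$. It is in conflict with $f_i$, through a horizontal arc at height $\sigma_i$. There are no other crossings. Initially $y=0\cdots0$.

An edge of the tree has value $1$ only while the robot is beyond it. The cycle $C_i$ lies beyond neither $e_i$ nor $f_i$, so a robot at $q_i$ can always go round it in one of the two directions, and this flips $y_i$. The edge $e_i$ can be crossed forwards exactly when $y_i=0$, and $f_i$ exactly when $y_i=1$. Thus the robot has access to $q_i$ exactly when the puzzle allows $y_i$ to be flipped, and to $t$ exactly when $y=0\cdots01$. It can therefore reach $t$, but needs at least $2^n-1$ moves.

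\medskip\noindent
\textbf{The droplet.}
Apply the construction of Section \ref{sec:red}, with the following layout. The network lies in a strip. It consists of $n$ blocks of bounded size, and only consecutive blocks are joined, by a bounded number of edges. So each block of the maze fits in a square of bounded side, and is joined to the next by a bounded number of parallel corridors. Fold this chain back and forth into $\lceil\sqrt n\,\rceil$ rows, with $s$ on the outside. The maze then fits in a square of side $O(\sqrt n)$. For large $L$ we may therefore take $n\geq c'L^2$, with an absolute constant $c'>0$.

Since $t$ can be reached, the resulting droplet has $V_\eta=U$. By (R1) and (R2), a path of height less than $\Delta$ to a lower energy first leaves $\cR$ by a release. Each move of the robot involves a conversion, so the path contains at least $2^n-1$ conversions. This proves (i).

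The first statement in (ii) was proved in Section \ref{sec:dyn}. Let $\tau\leq\tdet$ be the time at which the chain leaves $\cR$, and let $K$ be the number of moves up to time $\tau$ that raise the energy by $U$. Each time step is such a move with conditional probability at most $e^{-U\beta}$. Hence
\[
\mathbb E_\eta[K]\leq e^{-U\beta}\,\mathbb E_\eta[\tau]\leq e^{-U\beta}\,\mathbb E_\eta[\tdet].
\]
Every conversion raises the energy by $U$. So $K\geq2^n-1$ if the chain leaves $\cR$ by a release, and the probability of this event tends to one. This proves (ii). \qed

\section{Conclusions and future work}\label{sec:concl}

Reduced descriptions of Kawasaki dynamics behave very differently on the two sides of the time scale $e^{\Delta\beta}$ on which particles arrive. The droplets with stability level above $\Delta$ are quasi--squares. The droplets that merely last until a particle arrives are PSPACE--hard to recognize, and those that do not may need exponentially many moves to lose a particle. Unless $\mathrm P=\mathrm{PSPACE}$, an efficiently computable MDP on this time scale must therefore restrict or approximate its set of shapes, as is done in \cite{BJ}.

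Several questions remain open. Our results do not cover thresholds $0\leq v<U$, where the problem is to decide whether the zero--temperature dynamics can ever lower the energy. The construction does not apply there, because the defect comes to rest at corners and needs an energy $U$ to continue. We also do not know the complexity of deciding whether a given droplet will fill the box or evaporate, when the critical length is part of the input.

Finally, our droplets are far from those seen during nucleation. It would be useful to know which shapes a controller can produce from a rectangle with a bounded number of exchanges, and whether their stability can be decided efficiently.

\begin{thebibliography}{99}\small

\bibitem{BJ} S. Baldassarri and M. C. de Jongh. Optimal strategies for controlled growth in metastable Kawasaki dynamics. arXiv:2603.18903, 2026.

\bibitem{BH} A. Bovier and F. den Hollander. \emph{Metastability: A Potential-Theoretic Approach}. Springer, 2015.

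\bibitem{BHN} A. Bovier, F. den Hollander, and F. R. Nardi. Sharp asymptotics for Kawasaki dynamics on a finite box with open boundary. \emph{Probab. Theory Related Fields}, 135:265--310, 2006.

\bibitem{JBL} M. C. de Jongh, R. J. Boucherie, and M. N. M. van Lieshout. Controlling the low-temperature Ising model using spatiotemporal Markov decision theory. arXiv:2501.03668, 2025.

\bibitem{JSC} M. C. de Jongh, C. Spitoni, and E. N. M. Cirillo. Optimal strategies for the growth of dual-seeded lattice structures. arXiv:2512.13467, 2025.

\bibitem{DHL} E. D. Demaine, D. H. Hendrickson, and J. Lynch. Toward a general complexity theory of motion planning: characterizing which gadgets make games hard. In \emph{11th Innovations in Theoretical Computer Science Conference (ITCS 2020)}, pages 62:1--62:42, 2020. arXiv:1812.03592.

\bibitem{HOS} F. den Hollander, E. Olivieri, and E. Scoppola. Metastability and nucleation for conservative dynamics. \emph{J. Math. Phys.}, 41:1424--1498, 2000.

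\bibitem{HD} R. A. Hearn and E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. \emph{Theoret. Comput. Sci.}, 343:72--96, 2005.

\bibitem{MNOS} F. Manzo, F. R. Nardi, E. Olivieri, and E. Scoppola. On the essential features of metastability: tunnelling time and critical configurations. \emph{J. Stat. Phys.}, 115:591--642, 2004.

\bibitem{Mid} A. A. Middleton. Computational complexity of determining the barriers to interface motion in random systems. \emph{Phys. Rev. E}, 59:2571--2577, 1999.

\bibitem{Moo} C. Moore. Majority-vote cellular automata, Ising dynamics, and P-completeness. \emph{J. Stat. Phys.}, 88:795--805, 1997.

\bibitem{Sav} W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{J. Comput. System Sci.}, 4:177--192, 1970.

\bibitem{Tam} R. Tamassia. On embedding a graph in the grid with the minimum number of bends. \emph{SIAM J. Comput.}, 16:421--444, 1987.

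\end{thebibliography}

\end{document}
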